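\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ott}{\Omega_{\theta\theta'}}
\newcommand{\Ots}{\Omega_{\theta\sigma'}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Large Sample Properties of the
Continuous-Time Nested Pseudo Likelihood Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof that the continuous-time nested pseudo
likelihood (CTNPL) estimator of Blevins and Kim (2024) is consistent and
asymptotically normal. In large samples the estimator is exactly a smooth
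function of the average transition counts, so the delta method applies. The
argument needs no uniform law of large numbers and no analysis of the set of
population fixed points, and it dispenses with the isolation and concavity
hypotheses. Local convergence of the algorithm follows in a few lines, without
third derivatives. We state explicitly an identification condition on which the
original argument relies, and we show by example that the result is false
without it.
\end{abstract}

\section{Introduction}

This paper simplifies the large sample theory of nested pseudo likelihood (NPL)
estimation in continuous-time dynamic discrete games. The NPL \emph{algorithm}
of Aguirregabiria and Mira (2002, 2007) alternates between estimating payoff
parameters and updating conditional choice probabilities (CCPs). The NPL
\emph{estimator} is the fixed point of this algorithm with the highest
likelihood. Blevins and Kim (2024), henceforth BK, carried both over to the
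continuous-time games of Arcidiacono, Bayer, Blevins, and Ellickson (2016).
Their central result, Proposition~4, is that the resulting CTNPL estimator is
consistent and asymptotically normal with no need for a consistent first
stage.\footnote{All references to BK are to the version dated January 4, 2023.}

For the proof, BK refer to Aguirregabiria and Mira (2007). That argument
establishes consistency in five steps. It shows that the truth is the best
population fixed point, places every sample fixed point near some population
fixed point, proves uniform convergence of the sample NPL operator, finds a
sample fixed point near the truth, and compares likelihoods across
neighborhoods. A stochastic expansion then gives normality. Aguirregabiria, Liu,
and Luo (2026) follow a similar plan for a related estimator. For convergence of
the algorithm, BK adapt a separate argument of Kasahara and Shimotsu (2012),
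based on a second-order expansion with uniform stochastic remainders.

We replace these arguments with one deterministic fact. The data enter only
through a matrix $\hat w$ of average transition counts, and when $\hat w$ is
near its mean the CTNPL estimator is a fixed, continuously differentiable
function of $\hat w$. The implicit function theorem supplies a candidate. To see
that the candidate is the best fixed point, we never need to locate the others:
any competitor that fits as well must approach the truth, where the candidate is
the only solution. The only limit theorems used are the law of large numbers and
the central limit theorem for $\hat w$.

Treating an estimator as a smooth function of cell frequencies is classical for
multinomial maximum likelihood (Birch, 1964; Cox, 1984), and comparing
likelihoods at limit points goes back to Wald (1949). Our contribution is to
carry this method through the two nested maximizations that define the NPL
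estimator. The spectral radius condition and the use of an adapted norm are
taken from Kasahara and Shimotsu (2012). In related work, Aguirregabiria and
Marcoux (2021) study the sample NPL mapping, while Dearing and Blevins (2025)
and Fukasawa (2026) analyze fixed-sample convergence of algorithms with a zero
Jacobian.

Section~2 sets out the model. Section~3 defines the estimator and states the
results. Section~4 shows why identification has to be assumed, and Section~5
concludes. Proofs are in Appendix~A; that of the main result is
Appendix~\ref{app:main}.

\section{Model}

\subsection{Setting}

There are players $i=1,\dots,N$, states $k=1,\dots,K$, and actions
$j=0,\dots,J-1$. Nature changes the state according to a known intensity matrix
$Q_0$. In state $k$, player $i$ gets to move at a known rate $\lambda_{ik}>0$
and takes action $j$ with probability $\sigma_{ijk}$. This sends the state to
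$l(i,j,k)$, where $l(i,0,k)=k$. Adding the rates $\lambda_{ik}\sigma_{ijk}$,
$j\ne0$, to those of nature gives the intensity matrix $Q(\sigma)$. The
transition matrix over an interval of length $\Delta$ is
$P(\sigma)=\exp(\Delta Q(\sigma))$.

Let $\Xi$ be the compact set of CCP vectors, with the probabilities of the
actions $j\neq0$ as coordinates.\footnote{Propositions \ref{prop:main} and
\ref{prop:conv} and their proofs are unchanged if $\Xi=[0,1]^{NJK}$, as in BK's
Proposition~4.}

\subsection{CCP Representation}

Flow payoffs $u_{ik}$ and action payoffs $\psi_{ijk}$ depend on a parameter
vector $\theta\in\Theta$. Each action also carries a private shock
$\varepsilon_{ijk}$, and the shocks have a joint density with full support and
finite means. Let $e_{ijk}(\sigma_i)$ be the mean of $\varepsilon_{ijk}$ given
that $j$ is chosen, under the threshold rule with choice probabilities
$\sigma_i$. The value $V_i\in\mathbb R^K$ of the profile $\sigma$ solves
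\begin{equation}\label{eq:value}
[\rho_iI-Q(\sigma)]V_i=u_i+\Lambda_iE_i,\qquad
E_{ik}=\sum_j\sigma_{ijk}[\psi_{ijk}+e_{ijk}(\sigma_i)],
\end{equation}
where $\rho_i>0$ is the discount rate and
$\Lambda_i=\diag(\lambda_{i1},\dots,\lambda_{iK})$. Let
$\Psi_{ijk}(\theta,\sigma)$ be the probability that $j$ maximizes
$\psi_{ijk}+V_{i,l(i,j,k)}+\varepsilon_{ijk}$. We call $(\theta,\sigma)$ an
\emph{equilibrium pair} if $\sigma=\Psi(\theta,\sigma)$. The main proof does not
use the particular form of $\Psi$.

\section{The CTNPL Estimator}

\subsection{CTNPL Algorithm}

\textbf{Data.} As in BK, we observe independent, identically distributed markets
$m=1,\dots,M$, with state $k_{mn}$ at time $n\Delta$ for $n=0,\dots,T$. They are
generated by one equilibrium pair $(\theta^*,\sigma^*)$, and $Q(\sigma^*)$ is
irreducible. The initial distribution is arbitrary, and $T$ is fixed as
$M\to\infty$.

Let $w_m\in\mathbb R^{K^2}$ list the number of observed transitions from $k$ to
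$l$ in market $m$, for all $k,l$. Put $\hat w=M^{-1}\sum_mw_m$ and $w^*=\E w_m$.
Then $w^*_{kl}=\mu_kP_{kl}(\sigma^*)$, where
$\mu_k=\sum_{n=1}^T\Pr(k_{m,n-1}=k)$.

\textbf{Pseudo likelihood.} For any $w\in\mathbb R^{K^2}$, define
\[
\ell(\theta,\sigma,w)=\sum_{k,l}w_{kl}\ln p_{kl}(\theta,\sigma),\qquad
p(\theta,\sigma)=P(\Psi(\theta,\sigma)).
\]
The sample pseudo log likelihood $L_M$, its expectation $L$, and the
contribution $s_m$ of market $m$ are this one function evaluated at $w=\hat w$,
$w^*$, and $w_m$, respectively.

\textbf{Algorithm and estimator.} From a starting value $\hat\sigma^0$, the
algorithm computes
\[
\hat\theta^t=\argmax_{\theta\in\Theta}L_M(\theta,\hat\sigma^{t-1}),\qquad
\hat\sigma^t=\Psi(\hat\theta^t,\hat\sigma^{t-1}).
\]
Its population version is
$\phi^*(\sigma)=\Psi(\argmax_\theta L(\theta,\sigma),\sigma)$. A \emph{CTNPL
fixed point for $w$} is an equilibrium pair $(\theta,\sigma)$ in which $\theta$
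maximizes $\ell(\cdot,\sigma,w)$ over $\Theta$. The \emph{CTNPL estimator}
$(\hat\theta,\hat\sigma)$ maximizes $L_M$ over all CTNPL fixed points for
$\hat w$.

\subsection{Large Sample Properties}

The first assumption says that no other equilibrium pair produces the same
distribution of the data.

\begin{assumption}[Identification]\label{a:id}
If $(\theta,\sigma)$ is an equilibrium pair and $P(\sigma)$ agrees with
$P(\sigma^*)$ in every row $k$ with $\mu_k>0$, then
$(\theta,\sigma)=(\theta^*,\sigma^*)$.
\end{assumption}

BK assume that $\sigma^*$ determines $\theta^*$. The proof they import also
takes for granted that the distribution of the data determines $\sigma^*$.
Together these give Assumption~\ref{a:id}. Section~\ref{sec:id} shows that BK's
proposition is false unless it is read with such a condition.

\begin{assumption}[Regularity]\label{a:reg}\leavevmode
\begin{enumerate}[(i)]
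\item $\Theta$ is compact and $\theta^*$ is an interior point.
\item $\Psi$ is continuous on $\Theta\times\Xi$, gives every action positive
probability, and is $C^2$ near $(\theta^*,\sigma^*)$.
\item $\theta^*$ is the only maximizer of $L(\cdot,\sigma^*)$, and
$\nabla_{\theta\theta'}L(\theta^*,\sigma^*)$ is nonsingular.
\item The Jacobian of $\phi^*(\sigma)-\sigma$ at $\sigma^*$ is nonsingular.
\end{enumerate}
\end{assumption}

For comparison, BK's Proposition~4 assumes that (a) $\Theta$ is compact;
(b) $\Psi$ is $C^2$; (c) $\Psi$ is positive; (d) $\theta^*$ is interior and is
the only solution of $\Psi(\theta,\sigma^*)=\sigma^*$; (e) the truth is isolated
among the CTNPL fixed points for $w^*$; (f) $L(\cdot,\sigma)$ is globally
concave for all $\sigma$ near $\sigma^*$, with nonsingular Hessian when
$\sigma=\sigma^*$; and (g) our condition (iv) holds.

These conditions imply Assumption~\ref{a:reg}. Only (iii) needs comment. By
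Jensen's inequality $\theta^*$ maximizes $L(\cdot,\sigma^*)$. A concave function
with a second maximizer would be constant along a segment from $\theta^*$, and
its Hessian there would be singular.

Write $\Psi_\theta$ and $\Psi_\sigma$ for the Jacobians of $\Psi$, and let
$\Ott=\E[\nabla_\theta s_m\nabla_{\theta'}s_m]$ and
$\Ots=\E[\nabla_\theta s_m\nabla_{\sigma'}s_m]$, all evaluated at
$(\theta^*,\sigma^*)$. Our main result contains BK's Proposition~4.

\begin{proposition}\label{prop:main}
Let Assumptions \ref{a:id} and \ref{a:reg} hold. There is a $C^1$ map
$w\mapsto(\theta(w),\sigma(w))$ on a neighborhood $W$ of $w^*$ such that,
whenever $\hat w\in W$, the CTNPL estimator exists, is unique, and equals
$(\theta(\hat w),\sigma(\hat w))$. The estimator is strongly consistent, and
\[
\sqrt M(\hat\theta-\theta^*)\xrightarrow{d}\mathrm N(0,\Sigma)
\]
for some matrix $\Sigma$. Whenever $(I-\Psi_\sigma)^{-1}$ exists, as BK's
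formula presupposes,
\[
\Sigma=D^{-1}\Ott(D')^{-1},\qquad
D=\Ott+\Ots(I-\Psi_\sigma)^{-1}\Psi_\theta .
\]
\end{proposition}

\subsection{Convergence of the CTNPL Algorithm}

The proof of Proposition~\ref{prop:main} shows that one iteration of the
algorithm is a $C^1$ function of the CCPs and the counts. Its Jacobian in the
CCPs at the truth is\footnote{This is BK's matrix $M_{\Psi_\theta}\Psi_\sigma$,
by their identities $\Ott=\Psi_\theta'\Delta_\sigma\Psi_\theta$ and
$\Ots=\Psi_\theta'\Delta_\sigma\Psi_\sigma$. For these identities to hold in
general, $\Delta_\sigma$ should be read as the information matrix $\mathcal I$
in \eqref{eq:fisher} below, rather than the closed form that BK display.}
\[
\Phi=\Psi_\sigma-\Psi_\theta\Ott^{-1}\Ots .
\]
This leads directly to BK's Proposition~5, without the third derivatives assumed
there.

\begin{proposition}\label{prop:conv}
Let Assumptions \ref{a:id} and \ref{a:reg} hold, and let $\Phi$ have spectral
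radius $r(\Phi)<1$. There is a nonrandom neighborhood $B$ of $\sigma^*$ such
that, almost surely, for all large $M$ and every $\hat\sigma^0\in B$,
$(\hat\theta^t,\hat\sigma^t)\to(\hat\theta,\hat\sigma)$ as $t\to\infty$.
\end{proposition}

For a single agent, the condition on $\Phi$ follows from the zero Jacobian
property (Aguirregabiria and Mira, 2002; BK, Proposition~1). We record it player
by player and prove it by the familiar envelope argument.

\begin{proposition}\label{prop:zero}
Suppose that $E_i$ is differentiable at interior $\sigma_i$ and that choice
probabilities are differentiable in $V_i$. Then
$\partial\Psi_i/\partial\sigma_i=0$ at every equilibrium pair. In particular, if
$N=1$ then $\Psi_\sigma$, $\Ots$, and $\Phi$ are all zero.
\end{proposition}

\section{Aliasing and Identification}\label{sec:id}

Assumption~\ref{a:id} is used only once, to show that the fixed point
$(\theta(\hat w),\sigma(\hat w))$ has the highest likelihood. Without it, this
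fixed point still has the limiting behavior described in Propositions
\ref{prop:main} and \ref{prop:conv}, but the estimator may select another one.
The reason is aliasing: different intensity matrices can have the same
exponential. Blevins (2026) gives restrictions under which the intensity matrix
of a game is identified. The following example builds a game around the
classical aliasing of three-state cycles (Speakman, 1967).

\begin{example}\label{ex}
Two players have two actions each, and the states are the integers modulo $3$.
Action $1$ moves the state from $k$ to $k+1$ for player 1, and from $k$ to $k-1$
for player 2. Let $Q_0=0$ and $\lambda_{ik}=\rho_i=T=1$, with logit shocks and a
uniform initial state. For $\theta\in\Theta=[-\eta,\eta]$, where $\eta<1/2$, put
\[
a=\tfrac12+\theta,\qquad b=\tfrac12-\theta,\qquad
\bar\sigma(\theta)=(a\one,b\one)\in\mathbb R^3\times\mathbb R^3 .
\]
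Fix a nonconstant $h\in\mathbb R^3$. Set $\psi_{i0k}=0$,
$\psi_{11k}=\ln(a/b)+h_k-h_{k+1}$, and $\psi_{21k}=\ln(b/a)$. Define
$u_1(\theta)$ and $u_2(\theta)$ by requiring \eqref{eq:value} to hold with
$\sigma=\bar\sigma(\theta)$, $V_1=h$, and $V_2=0$. Then
$(\theta,\bar\sigma(\theta))$ is an equilibrium pair for every $\theta$.
\end{example}

Here $Q$ determines each player's intensity matrix and a single equilibrium is
played, as BK's Assumptions 6 and 7 require.

\begin{proposition}\label{prop:alias}
In Example~\ref{ex}, one can choose $\eta$ and $\Delta$ so that BK's conditions
(a)--(g) hold, and $I-\Psi_\sigma$ is invertible, at
$(\theta^*,\bar\sigma(\theta^*))$ for every interior $\theta^*$, while two
interior values of $\theta^*$ give the same distribution of the
data.\footnote{Differentiability in (b) is understood on the interior of $\Xi$,
as in BK's own logit model, because $x\ln x$ is not differentiable at zero.} No
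estimator is consistent at both values.
\end{proposition}

\section{Conclusion}

In an identified model, the CTNPL estimator is eventually a smooth function of
the average transition counts. Consistency and asymptotic normality are
inherited from a sample mean, the variance comes from differentiating two
identities, and local convergence of the algorithm is a contraction argument.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

We first record the standard likelihood facts. Since $\Psi$ gives every action
positive probability, $\sigma^*$ is interior and $Q(\Psi(\theta,\sigma))$ allows
the same jumps as $Q(\sigma^*)$. It is therefore irreducible, and every $p_{kl}$
is positive. Hence $\ell$ is jointly continuous, and it is $C^2$ near
$(\theta^*,\sigma^*,w^*)$. Jensen's inequality, applied to each row, gives
\begin{equation}\label{eq:jensen}
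L(\theta,\sigma)\le L(\theta^*,\sigma^*),
\end{equation}
with equality only if $p(\theta,\sigma)$ agrees with $P(\sigma^*)$ in every row
with $\mu_k>0$.

Let $\nabla$ denote differentiation in $(\theta,\sigma)$ at the truth. The rows
of $p$ sum to one, so $\sum_l\nabla p_{kl}=0$ and $\sum_l\nabla^2p_{kl}=0$. By
the first identity, the $T$ terms $\nabla\ln p_{k_{m,n-1},k_{mn}}$ of
$\nabla s_m$ are martingale differences. Using the second for the last equality
below, we obtain
\begin{equation}\label{eq:info}
\E\nabla s_m=0,\qquad
\E[\nabla s_m(\nabla s_m)']
=\sum_{k,l}\mu_k\frac{\nabla p_{kl}(\nabla p_{kl})'}{p_{kl}}
=-\nabla^2L .
\end{equation}

\textit{Step 1. For $(\sigma,w)$ near $(\sigma^*,w^*)$, the function
$\ell(\cdot,\sigma,w)$ has a unique maximizer $\tilde\theta(\sigma,w)$ over
$\Theta$, and $\tilde\theta$ is $C^1$.}

By (i) and (iii), $\nabla_\theta\ell$ vanishes at $(\theta^*,\sigma^*,w^*)$ and
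has a nonsingular Jacobian in $\theta$ there. By the implicit function theorem,
for $(\sigma,w)$ near $(\sigma^*,w^*)$ the equation $\nabla_\theta\ell=0$ has
exactly one solution $\tilde\theta(\sigma,w)$ in a fixed neighborhood of
$\theta^*$, and this solution is $C^1$.

Maximizers exist by compactness. If the claim failed, there would be
$(\sigma^n,w^n)\to(\sigma^*,w^*)$ and maximizers
$\theta^n\ne\tilde\theta(\sigma^n,w^n)$. Since
$\ell(\theta^n,\sigma^n,w^n)\ge\ell(\theta^*,\sigma^n,w^n)$, every limit point
of $\theta^n$ maximizes $L(\cdot,\sigma^*)$. Thus $\theta^n\to\theta^*$ by
(iii). For large $n$, $\theta^n$ is then an interior critical point in the fixed
neighborhood, so it equals $\tilde\theta(\sigma^n,w^n)$, a contradiction.

\textit{Step 2. For $w$ near $w^*$, there is a unique best CTNPL fixed point,
and it is $C^1$ in $w$.}

The map $\phi(\sigma,w)=\Psi(\tilde\theta(\sigma,w),\sigma)$ is $C^1$, with
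$\phi(\cdot,w^*)=\phi^*$ and $\phi^*(\sigma^*)=\sigma^*$. By (iv) and the
implicit function theorem, for $w$ near $w^*$ the equation
$\phi(\sigma,w)=\sigma$ has exactly one solution $\sigma(w)$ in a fixed
neighborhood of $\sigma^*$, and this solution is $C^1$. Put
$\theta(w)=\tilde\theta(\sigma(w),w)$. By Step~1, $(\theta(w),\sigma(w))$ is a
CTNPL fixed point for $w$. At $w^*$ it equals $(\theta^*,\sigma^*)$.

If the claim failed, there would be $w^n\to w^*$ and CTNPL fixed points
$(\theta^n,\sigma^n)\neq(\theta(w^n),\sigma(w^n))$ for $w^n$ with
\[
\ell(\theta^n,\sigma^n,w^n)\ \ge\ \ell(\theta(w^n),\sigma(w^n),w^n)
\ \longrightarrow\ L(\theta^*,\sigma^*).
\]
Every limit point of $(\theta^n,\sigma^n)$ in the compact set $\Theta\times\Xi$
is then an equilibrium pair with equality in \eqref{eq:jensen}. By
Assumption~\ref{a:id} it is the truth, so $\sigma^n\to\sigma^*$. For large $n$,
Step~1 gives $\theta^n=\tilde\theta(\sigma^n,w^n)$, and therefore
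$\sigma^n=\phi(\sigma^n,w^n)$. Local uniqueness forces $\sigma^n=\sigma(w^n)$
and hence $\theta^n=\theta(w^n)$, a contradiction.

\textit{Step 3. The limiting distribution.}

The $w_m$ are bounded and i.i.d., so $\hat w\to w^*$ almost surely and
$\sqrt M(\hat w-w^*)\xrightarrow{d}\mathrm N(0,S)$, where $S=\Var(w_m)$. Let
$\theta_w$ and $\sigma_w$ be the Jacobians of $\theta(w)$ and $\sigma(w)$ at
$w^*$. Step~2 gives strong consistency by continuity, and it gives asymptotic
normality with $\Sigma=\theta_wS\theta_w'$ by the delta method.

Let $G$ be the matrix of the linear map
$w\mapsto\nabla_\theta\ell(\theta^*,\sigma^*,w)$. Since
$Gw_m=\nabla_\theta s_m$, we have $GSG'=\Ott$. Differentiate the identities
$\nabla_\theta\ell(\theta(w),\sigma(w),w)=0$ and
$\sigma(w)=\Psi(\theta(w),\sigma(w))$ at $w^*$ and use \eqref{eq:info}:
\[
\Ott\theta_w+\Ots\sigma_w=G,\qquad
(I-\Psi_\sigma)\sigma_w=\Psi_\theta\theta_w .
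\]
If $I-\Psi_\sigma$ is invertible, eliminating $\sigma_w$ gives $D\theta_w=G$.
Thus $D\Sigma D'=GSG'=\Ott$. This matrix is nonsingular by (iii) and
\eqref{eq:info}, so $D$ is invertible and $\Sigma=D^{-1}\Ott(D')^{-1}$. \qed

\subsection{Proof of Proposition~\ref{prop:conv}}

Differentiating $\nabla_\theta\ell(\tilde\theta(\sigma,w),\sigma,w)=0$ at
$(\sigma^*,w^*)$ gives $\nabla_\sigma\tilde\theta=-\Ott^{-1}\Ots$, so
$\nabla_\sigma\phi(\sigma^*,w^*)=\Phi$. Choose $r(\Phi)<c_0<c<1$. The norm
$\|x\|=\sum_{n\ge0}c_0^{-n}|\Phi^nx|$ satisfies $\|\Phi x\|\le c_0\|x\|$.

By continuity there is a closed ball $B$ in this norm, with center $\sigma^*$
and radius $\delta>0$, such that for all $w$ near $w^*$,
\[
\sup_{\sigma\in B}\|\nabla_\sigma\phi(\sigma,w)\|\le c,\qquad
\|\phi(\sigma^*,w)-\sigma^*\|\le(1-c)\delta,\qquad \sigma(w)\in B .
\]
For such $w$, the map $\phi(\cdot,w)$ is a contraction of $B$ into itself with
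fixed point $\sigma(w)$. Almost surely this applies to $\hat w$ for all large
$M$. Then $\hat\sigma^t=\phi(\hat\sigma^{t-1},\hat w)$, so
$\|\hat\sigma^t-\hat\sigma\|\le c^t\|\hat\sigma^0-\hat\sigma\|$ and
$\hat\theta^t=\tilde\theta(\hat\sigma^{t-1},\hat w)\to\hat\theta$. \qed

\subsection{Proof of Proposition~\ref{prop:zero}}

Differentiating \eqref{eq:value} in $\sigma_i$ gives
$(\rho_iI-Q)\,dV_i=(dQ)V_i+\Lambda_i\,dE_i$. Entry $k$ of the right side is
$\lambda_{ik}$ times the differential of
\[
\sum_j\sigma_{ijk}\,[\psi_{ijk}+V_{i,l(i,j,k)}+e_{ijk}(\sigma_i)],
\]
with $V_i$ held at its equilibrium value. This sum is the expected payoff of a
decision rule, so it is at most
$\E\max_j\{\psi_{ijk}+V_{i,l(i,j,k)}+\varepsilon_{ijk}\}$. The equilibrium
probabilities are interior and attain the bound, so the differential vanishes.
Since $\rho_iI-Q$ is strictly diagonally dominant, $dV_i=0$, and hence
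$d\Psi_i=0$. The last assertion follows because $s_m$ depends on $\sigma$ only
through $\Psi$. \qed

\subsection{Proof of Proposition~\ref{prop:alias}}

Conditions (a)--(c) are immediate. Let $z=d\bar\sigma/d\theta=(\one,-\one)$.

\textit{Step 1. Aliasing.} The matrix $Q(\bar\sigma(\theta))$ is circulant. It
has a basis of eigenvectors that does not depend on $\theta$, with eigenvalues
$0$ and $-\frac32\pm\mathrm i\sqrt3\,\theta$. Therefore $P(\bar\sigma(\theta))$
is doubly stochastic, has a nonzero derivative in $\theta$, and has period
$\tau=2\pi/(\sqrt3\Delta)$. Once $\Delta$ is large enough that $\tau<\eta$, the
interior values $0$ and $\tau$ give the same distribution of the data.

\textit{Step 2. The Jacobians at $(\theta,\bar\sigma(\theta))$.} The diagonal
blocks of $\Psi_\sigma$ vanish by Proposition~\ref{prop:zero}. A change in the
rival's CCPs gives $(I-Q)\,dV_i=(dQ)V_i$. Since $V_2=0$, the only nonzero block
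is $\partial\Psi_1/\partial\sigma_2$, so $I-\Psi_\sigma$ is invertible.
Differentiating $\Psi(\theta,\bar\sigma(\theta))=\bar\sigma(\theta)$ gives
\[
\Psi_\theta=(I-\Psi_\sigma)z=z-(f,0),\qquad f_k=ab\,(g_{k+1}-g_k),
\]
where $g$ solves $[(I-Q)g]_k=h_k-h_{k-1}$. The right side of this last equation
is nonconstant, so $g$ is nonconstant. Thus $f\neq0$ and $\sum_kf_k=0$.

\textit{Step 3. Conditions (d) and (f).} Let the row vector $\nu(\sigma)$ be the
stationary distribution of $Q(\sigma)$, and put
$L^\infty(\theta,\sigma)=\frac13\sum_l\ln\nu_l(\Psi(\theta,\sigma))$. Use a dot
for derivatives along $\theta\mapsto\Psi(\theta,\bar\sigma(0))$ at $\theta=0$,
where $\nu$ is uniform. From $\nu Q=0$ and Step~2,
\[
(\dot\nu Q)_k=-(\nu\dot Q)_k=(f_{k-1}-f_k)/3 .
\]
As $f$ is nonconstant, $\dot\nu\ne0$, and
$\partial_\theta^2L^\infty(0,\bar\sigma(0))=-3\sum_l\dot\nu_l^2<0$. Choose a
closed ball $C$ around $\bar\sigma(0)$ in the interior of $\Xi$, and then
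$\eta>0$, so that $\partial^2_\theta L^\infty<0$ on $\Theta\times C$ and
$\bar\sigma(\Theta)$ lies in the interior of $C$.

For interior $\sigma$, zero is a simple eigenvalue of $Q(\sigma)$ and the other
eigenvalues have negative real parts. Hence
\[
P(\sigma)-\one\nu(\sigma)
=\frac1{2\pi\mathrm i}\oint e^{\Delta\zeta}(\zeta I-Q(\sigma))^{-1}\,d\zeta
\]
on a contour in the open left half-plane that is locally independent of
$\sigma$. As $\Delta\to\infty$, this difference and its first two derivatives
tend to zero uniformly on compact sets of interior $\sigma$. Also,
$\sum_kw^*_{kl}=1/3$ for every $\theta^*$, by Step~1. It follows that
$\partial_\theta^2L\to\partial_\theta^2L^\infty$ uniformly on $\Theta\times C$
and uniformly in $\theta^*$.

Fix $\Delta$ so large that $\tau<\eta$ and $\partial_\theta^2L<0$ on
$\Theta\times C$ for every $\theta^*$. This gives (f). Any solution of
$\Psi(\theta,\sigma^*)=\sigma^*$ maximizes $L(\cdot,\sigma^*)$ by
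\eqref{eq:jensen}, so strict concavity gives (d).

\textit{Step 4. Conditions (e) and (g).} By \eqref{eq:info} and the chain rule,
$\Ott=\Psi_\theta'\mathcal I\Psi_\theta$ and
$\Ots=\Psi_\theta'\mathcal I\Psi_\sigma$, where
\begin{equation}\label{eq:fisher}
\mathcal I=\sum_{k,l}\mu_k
\frac{\nabla_\sigma P_{kl}(\sigma^*)\,\nabla_{\sigma'}P_{kl}(\sigma^*)}
{P_{kl}(\sigma^*)} .
\end{equation}
In the example, $\mathcal I$ commutes with rotation of the states. Thus
$\mathcal Iz$ is constant within each player's block and is orthogonal to
$(f,0)$. Therefore $\Psi_\theta'\mathcal Iz=z'\mathcal Iz$, which is positive
because $P$ has a nonzero derivative in the direction $z$.

Suppose that $\Phi x=x$, and let $y=-\Ott^{-1}\Ots x$, a scalar. Then
$x=\Psi_\sigma x+\Psi_\theta y$, so $x=zy$ by Step~2. Moreover,
\[
0=\Ott y+\Ots x=\Psi_\theta'\mathcal Ix=(z'\mathcal Iz)\,y .
\]
Hence $y=0$ and $x=0$. Since $\Phi$ is the Jacobian of $\phi^*$ at $\sigma^*$,
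this proves (g). Finally, (e) follows from the local uniqueness of
$\tilde\theta$ and $\sigma(w^*)$ in Appendix~\ref{app:main}, which was obtained
without Assumption~\ref{a:id}. \qed

\end{document}
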